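# How Much Can Stopping Help? A Sharp Factor of *e* in High-Confidence Distribution-Free PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Schuurmans and Greiner introduced pac-learners that decide on-line when to stop, and measured them by their worst case expected sample size. We ask how much such a learner can gain over the *best* fixed-sample-size learner for the *same* concept class. We work in the distribution-free, noise-free model, with randomized learners and unrestricted hypotheses, and let the failure probability $\delta$ tend to $0$.

For every small $\delta$ we construct a class, of VC dimension $d$ depending on $\delta$, on which fixed-sample-size learning needs $(1-o(1))\,d/\epsilon$ examples, while a sequential learner averages at most $(1+o(1))\,d/(e\epsilon)$. This holds for all $\epsilon\le 1/(1+e)$. Conversely, for every learnable class with at least three concepts, a stopping rule can be removed without increasing the sample size or $\delta$, at the price of multiplying the error by $e+o(1)$. Thus $e$ is exactly the largest gain in error at equal sample size.

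At equal error $\epsilon<1/2$, the largest gain in sample size is $\Theta(1/(1-2\epsilon))$. When $\epsilon$ approaches $1/2$ the gain can be a power of the sample size, even for finite classes.

## 1 Introduction

### 1.1 Model

A learner observes examples $\langle x,c(x)\rangle$. The points $x$ are drawn independently from an unknown distribution $\mathrm P$ on a domain $X$, and the target $c$ belongs to a known class $C$. After some number $T$ of examples the learner returns a hypothesis $h:X\to\{0,1\}$, whose error is $d_{\mathrm P}(h,c)=\mathrm P\{h\ne c\}$. It *solves* $(C,\epsilon,\delta)$ if, for every $c\in C$ and every $\mathrm P$, the error exceeds $\epsilon$ with probability at most $\delta$.

Learners may be randomized, and $h$ need not belong to $C$. We identify a concept with its set of positive points and make the usual measurability assumptions. A class is *nontrivial* if it has finite VC dimension and at least three concepts.

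**Definition 1 (Data complexities)** *The fixed complexity $t_{fix}(C,\epsilon,\delta)$ is the least $N$ such that some learner solves $(C,\epsilon,\delta)$ with $T=N$. The sequential complexity $t_{seq}(C,\epsilon,\delta)$ is the infimum of $\sup_{c,\mathrm P}\mathrm ET$ over all learners that solve $(C,\epsilon,\delta)$, where $T$ may be any stopping time.*

Clearly $t_{seq}\le t_{fix}$. We do not consider computation time.

### 1.2 Issue

Schuurmans and Greiner [SG95] gave a sequential learner whose expected sample size, for small $\delta$, beats the fixed-sample-size bounds then known. They also proved that $t_{seq}=\Omega(d/\epsilon)$ for classes of VC dimension $d\ge2$, when $\epsilon\le1/8$ and $\delta$ is small. From this they concluded that stopping saves at most constant and logarithmic factors. Hanneke [Han16] later proved that, for an absolute constant $K_0$,

$$t_{fix}(C,\epsilon,\delta)\le K_0\,\frac{d+\ln(1/\delta)}{\epsilon}.\tag{1}$$

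This removes the logarithm, but leaves the value of stopping undetermined. Beating a *bound* on $t_{fix}$ may show only that the bound was loose. Is there a class on which stopping beats $t_{fix}$ itself by a factor that persists as $\delta\to0$? If so, how large can the factor be?

**Approach:** A sequential learner can discard a rare uninformative sample at almost no expected cost. A fixed-sample-size learner must cope with such samples once their probability exceeds $\delta$. The difficulty in exploiting this is that the adversary chooses $\mathrm P$, and can try to make those samples typical.

In particular, the adversary can take $\mathrm P$ to be uniform on an uninformative sample of $N$ points. However, $N$ draws from this distribution reveal all but a $1/e$ fraction of it. We show that this fraction measures the value of stopping exactly.

### 1.3 Results

For $0<\epsilon<1/2$ let $r=(1-\epsilon)/\epsilon$ and define

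$$g(\epsilon)=\Big(\max_{0<u\le r}\frac{\ln u}{u}\Big)^{-1}=\begin{cases}e,&\epsilon\le 1/(1+e),\\ r/\ln r,&\text{otherwise.}\end{cases}$$

In Section 2 we construct, for every $\eta>0$ and every sufficiently small $\delta$, a class of VC dimension $d$ with

$$t_{fix}\ge(1-\eta)\frac d\epsilon\qquad\text{and}\qquad t_{seq}\le\frac{1+\eta}{g(\epsilon)}\cdot\frac d\epsilon$$

for all $\epsilon\le1/2-\eta$ (Theorem 2). This class is infinite. Section 2.1 obtains half the ratio with finite classes. It also gives finite classes with $t_{fix}=\Omega(t_{seq}^{13/12})$ along a sequence of problems with $\epsilon\to1/2$ and $\delta\to0$ (Proposition 3).

In Section 3 we prove the converse. For all sufficiently small $\delta$, every nontrivial class and every $\epsilon<1/2$,

$$t_{seq}(C,\epsilon,\delta)\ \ge\ t_{fix}\big(C,(1+\eta)e\epsilon,\delta\big)$$

(Theorem 4). The constant $e$ is therefore optimal. In the limit $\delta\to0$, it is also the largest ratio between the coefficients of $1/\epsilon$ in $t_{fix}$ and $t_{seq}$ (Corollary 5). Finally, at a given $\epsilon<1/2$ and small $\delta$, the largest ratio $t_{fix}/t_{seq}$ is $\Theta(1/(1-2\epsilon))$ (Theorem 6). We do not determine the constant in this last statement.

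### 1.4 Significance and related work

These results show that the advantage sought in [SG95] exists, even against optimal competitors. For example, there are problems on which a sequential learner guarantees error $0.18$, while no fixed-sample-size learner with the same budget and confidence guarantees error $0.48$. They also replace the order-of-magnitude lower bound of [SG95] by a class-by-class bound with the best possible constant.

**Related work:** The optimal order of $t_{fix}$ for small $\epsilon$ is known from [EHKV89, Han16]. For expected error, the optimal constant for the worst class of a given VC dimension is known from [LLS01]. These results do not separate the two kinds of learner. We know of no earlier distribution-free separation by a factor bounded away from one as $\delta\to0$.

Near $\epsilon=1/2$, learning by memorization was studied in [GKS95]. Blanc *et al.* [BHKT24] show that strong learning can cost $\Theta(1/(1-2\epsilon))$ times as much as weak learning. Our separation is between two learners of the same accuracy.

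Our converse uses bootstrap resampling [Efr79]. Its closest precursor is the comparison of expected and leave-one-out error by Daniely and Shalev-Shwartz [DS14], in which a factor $e$ also appears. See [DKY24] for related reductions and [HW26] for another use of resampling. Those results do not treat stopping rules. Our argument must also preserve both $\delta$ and the sample size.

Our classes use the secret sharing schemes of Shamir [Sha79] and of Ito, Saito and Nishizeki [ISN87]. Codes and secret sharing have been used for other separations in learning theory [DGR99, Ser00, JAD25]. Testing candidates on fresh examples is standard [HKLW91, SG95].

## 2 Savings from stopping

If a target has only $d$ positive points, then memorizing the positive examples among $n$ draws gives expected error at most $d/(en)$. Our concepts have many more positive points. However, any distribution that spreads appreciable mass beyond $d$ of them will almost always reveal the whole target.

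**Definition 2 (Rigid class)** *A class is $(k,B)$-rigid if its concepts are finite subsets of a union of $B$ disjoint blocks, and any $k+1$ distinct points of one block belong to at most one concept.*

We need a rigid class in which fewer than $k$ points from each block say nothing about any one further point. Ordinary secret sharing does not suffice, because one block must reveal the randomness used in all the others. We therefore share the shares, then share the new shares, and so on forever.

**Construction:** Fix $B\ge2$ and $M>k\ge1$ with $M+1$ prime. Let $\mathbb F$ be the field with $M+1$ elements, and let $V=\{1,\dots,B\}\times(\mathbb F\setminus\{0\})$. Define finite vector spaces $Y_0=\mathbb F$ and $Y_{\ell+1}=Y_\ell^V$. Give $Y=\prod_{\ell\ge0}Y_\ell$ its uniform product measure, which has no atoms.

The domain is $X=(V\times Y)\cup\{x_0\}$. Block $b$ consists of the indices $(b,j)\in V$, and of the points having these indices.

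For $y\in Y^V$, its $\ell$-th *layer* is $y^\ell=(y_v^\ell)_{v\in V}$, an element of $Y_{\ell+1}$. Call $y$ a *codeword* if, for every $\ell\ge0$ and every $b$, there are $f_1,\dots,f_k\in Y_{\ell+1}$ such that

$$y^{\ell+1}_{(b,j)}=y^\ell+jf_1+\dots+j^kf_k\qquad\text{for all }j\in\mathbb F\setminus\{0\}.\tag{2}$$

The class $C_{k,B,M}$ consists of the sets $c_y=\{(v,y_v):v\in V\}$, where $y$ is a codeword. It is $(k,B)$-rigid and has VC dimension $kB$ (Lemma 7 in the Appendix).

**The learner:** For a rigid class we use the following hypothesizer $H$. If the sample contains $k+1$ distinct positive points in one block, $H$ returns the target they determine. Otherwise it returns the set of positive points seen. Procedure Q, which is deterministic, repeats $H$ until a candidate passes a test.

> **Procedure Q** $(\epsilon,\delta,n,a)$
>
> FOR $i=1,2,\dots$
>
> - OBTAIN $h$ by applying $H$ to $n$ fresh examples.
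> - TEST $h$ and the constant hypothesis $1$ on $w_i=\big\lceil\frac{8}{a^2\epsilon}\ln\frac{2^{i+1}}{\delta}\big\rceil$ further examples.
> - RETURN the first of the two that makes at most $(1-a/2)\epsilon w_i$ mistakes, if there is one.

*Figure 1: Procedure Q*

For $d=kB$ and $\theta,\xi>0$, define

$$\Psi(x)=\max_{0\le z\le x}ze^{-nz/d},\qquad \beta=2\max\Big\{\exp\Big(-B\big(1-e^{-\frac{n\theta}{B(k+1)}}\big)^{k+1}\Big),\ \frac{d}{(n\xi)^2}\Big\}.$$

**Theorem 1 (Correctness)** *Let $C$ be $(k,B)$-rigid and let $0<a<1$. Suppose that $x=1-(1-a)\epsilon-\theta$ is nonnegative, that $\beta+\delta\le1/2$, and that*

$$\theta+\Psi(x)+\xi\le(1-a)\epsilon.\tag{3}$$

*Then Q solves $(C,\epsilon,\delta)$, and $\mathrm ET\le n/(1-\beta-\delta)+4w_1$ for every $c\in C$ and $\mathrm P$.*

**Proof** We use the Chernoff bounds (6) of Appendix B. A candidate with error above $\epsilon$ passes test $i$ with probability at most $e^{-a^2\epsilon w_i/8}\le\delta2^{-i-1}$. Summing over both candidates and all rounds bounds the failure probability by $\delta$. Likewise, a candidate with error at most $(1-a)\epsilon$ fails test $i$ with probability at most $e^{-a^2\epsilon w_i/8}\le\delta$.

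If $\mathrm P(c)\ge1-(1-a)\epsilon$, the constant hypothesis is such a candidate. Otherwise $\mathrm P(c)\le\theta+x$. In that case Lemma 8 and (3) show that $h$ is such a candidate with probability at least $1-\beta$. Round $i$ is therefore reached with probability at most $(\beta+\delta)^{i-1}$. Since $w_i\le iw_1$,

$$\mathrm ET\le\sum_{i\ge1}(\beta+\delta)^{i-1}(n+iw_1)\le\frac{n}{1-\beta-\delta}+4w_1.\qquad\square$$

**Theorem 2 (Separation)** *For every $0<\eta<1/2$ there are $k$, $M$ and $\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $B=\lfloor\ln(1/\delta)\rfloor$, $C=C_{k,B,M}$ and $d=kB$. Then for all $0<\epsilon\le1/2-\eta$,*

$$t_{fix}(C,\epsilon,\delta)\ge(1-\eta)\frac d\epsilon\qquad\text{and}\qquad t_{seq}(C,\epsilon,\delta)\le\frac{1+\eta}{g(\epsilon)}\cdot\frac d\epsilon .$$

**Proof** Let $a=\eta/(50\,g(1/2-\eta))$. Choose $k\ge a^{-3}$, and then $M\ge2k/a$ with $M+1$ prime. Taking $\delta_0$ small makes $B$ as large as we wish.

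*Fixed sample size.* Apply Lemma 9 with $p=\epsilon/(1-a)\le1/2$ and $\mu=(1-a)k$. In the notation of that lemma, Chebyshev's inequality gives $q\le1/(a^2k)\le1/2$. Also $a^2\mu/2\ge1$, and

$$\frac{p(1-k/M)-\epsilon}{2p}=\frac{a-k/M}{2}\ge\frac a4 .$$

So every learner using $N\le(1-a)^3d/\epsilon$ examples fails, for some $c$ and $\mathrm P$, with probability at least $\frac a4(2^{-B}-e^{-B})$. For large $B$ this exceeds $e^{-B}\ge\delta$. Since $(1-a)^3\ge1-\eta$, the first bound follows.

*Sequential sample size.* Apply Theorem 1 with

$$n=\Big\lceil\Big(\frac1{g(\epsilon)}+12a\Big)\frac d\epsilon\Big\rceil,\qquad\theta=\xi=a\epsilon .$$

Then $x=1-\epsilon$, and (3) asks that $\Psi(1-\epsilon)\le(1-3a)\epsilon$. Writing $z=u\epsilon$, we must check that

$$ue^{-un\epsilon/d}\le1-3a\qquad\text{for }0<u\le(1-\epsilon)/\epsilon .$$

This is immediate for $u\le1/2$. For $u\ge1/2$, the definition of $g$ gives $ue^{-u/g(\epsilon)}\le1$. The left side is then at most $e^{-12au}\le e^{-6a}\le1-3a$.

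Next, $n\theta=n\xi\ge12a^2d$, so

$$\beta\le2\max\Big\{\exp\big(-B(1-e^{-6a^2})^{k+1}\big),\ \frac1{144a^4d}\Big\}.$$

This tends to $0$ as $B\to\infty$. Finally, $4w_1\le4+32(B+3)/(a^2\epsilon)$ and $B\le a^3d$. Therefore, uniformly in $\epsilon$,

$$\frac\epsilon d\,\mathrm ET\le\frac1{g(\epsilon)}+44a+o(1)\qquad\text{as }B\to\infty .$$

Since $g$ is nondecreasing, $50a\le\eta/g(\epsilon)$. The second bound follows. $\square$

### 2.1 Finite classes

The points of $C_{k,B,M}$ carry infinitely many bits. We can avoid this at the cost of a factor of two.

Let $V$ be a set of indices divided into $B$ blocks of size $M>k$. Let $\mathcal I$ be the family of subsets of $V$ that have at most $k$ indices in each block. For $z=(z_I)_{I\in\mathcal I}$, with each $z_I\in\{0,1\}^V$, define

$$\sigma(z)=\bigoplus_{I\in\mathcal I}z_I,\qquad x_v(z)=\big(v,(z_I)_{I\not\ni v}\big),\qquad c_z=\{x_v(z):\sigma(z)_v=1\}.$$

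Let $C'_{k,B,M}$ be the class of all $c_z$. Its domain consists of all the points $x_v(z)$ and one further point $x_0$. Given $k+1$ indices of one block, every $I\in\mathcal I$ omits at least one of them. The corresponding points thus determine $z$, so the class is $(k,B)$-rigid.

**Proposition 3** *(i) Theorem 2 holds for $C'_{k,B,M}$, with $d$ standing for $kB$ and the lower bound replaced by $(1-\eta)d/(2\epsilon)$.*

*(ii) Let $C=C'_{6,\,m^{14},\,6m^2}$, $\epsilon=\frac12-m^{-2}$ and $\delta=e^{-m^8}$. For large integers $m$,*

$$t_{seq}(C,\epsilon,\delta)=O(m^{12})\qquad\text{and}\qquad t_{fix}(C,\epsilon,\delta)\ge m^{13}/2 .$$

**Proof** For (i), repeat the proof of Theorem 2 using the second case of Lemma 9.

For (ii), let $\gamma=m^{-2}$, so that $B=\gamma^{-7}$. Apply Lemma 9 with $p=a=1/2$ and $\mu=1/m$. Here $q\le\mu^6/720$, so $(1-q)^B\ge e^{-m^8/360}$. A learner using at most $m^{13}/2$ examples therefore fails, for some $c$ and $\mathrm P$, with probability at least

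$$\frac\gamma2\big(e^{-m^8/360}-e^{-m^{13}/8}\big)>\delta .$$

For the upper bound, apply Theorem 1 with $a=2\gamma$, $\theta=1/4$, $\xi=\gamma$ and $n=100\gamma d=600m^{12}$. We have $(1-a)\epsilon\ge1/2-2\gamma$, and hence $x\le1/4+2\gamma$. For small $\gamma$,

$$\Psi(x)\le(\tfrac14+2\gamma)e^{-25\gamma}\le\tfrac14-3\gamma ,$$

which gives (3). Also $B(1-e^{-150\gamma/7})^7\to(150/7)^7$ and $d/(n\xi)^2\to0$, so eventually $\beta+\delta\le1/2$. Since $w_1=O(m^{12})$, the result follows. $\square$

Part (ii) shows that the conclusion of [SG95], that only constant and logarithmic factors can be saved, requires $\epsilon$ to stay away from $1/2$.

## 3 Limits on the savings

We now remove the stopping rule from an arbitrary sequential learner $L$. A distribution-free learner must work on the empirical distribution of *every* sample. So we can collect one sample and rerun $L$ on it until a run succeeds. The reruns cost no further examples.

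> **Procedure Fix** $(L,\epsilon,N,\lambda,a)$
>
> COLLECT a sample $S$ of $N$ examples. Set $t=\lfloor(1+a)\lambda(N+1)\rfloor$.
>
> REPEAT independent trials:
>
> - DRAW $j_1,\dots,j_t$ independently and uniformly from $\{1,\dots,N\}$. Run $L$ on $S_{j_1},\dots,S_{j_t}$.
> - RETURN its hypothesis $h$ if both of the following events occur.
>   - $A$: $L$ stops within these $t$ examples, and at least $e^{-(1+2a)\lambda}N$ indices were not drawn.
>   - $G$: $h$ makes at most $\epsilon N$ mistakes on $S$.

*Figure 2: Procedure Fix*

**Theorem 4 (Data complexity)** *For every $\lambda,\eta>0$ there is a $\delta_0>0$ such that, for all $\delta\le\delta_0$, all $0<\epsilon<1/2$ and all nontrivial $C$,*

$$t_{seq}(C,\epsilon,\delta)\ \ge\ \lambda\cdot t_{fix}\big(C,(1+\eta)e^\lambda\epsilon,\delta\big).$$

**Proof** Choose $a\in(0,1]$ with $(1+a)e^{2a\lambda}\le1+\eta$. Let $N=\lfloor t_{seq}(C,\epsilon,\delta)/\lambda\rfloor$. Since $t_{seq}<\lambda(N+1)$, some learner $L$ solves $(C,\epsilon,\delta)$ with $\mathrm ET\le\lambda(N+1)$ for all $c$ and $\mathrm P$. By Lemma 10(i),

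$$\epsilon N\ge\frac{\ln(1/(4\delta))}{4\lambda}-1 .$$

So taking $\delta_0$ small makes both $\epsilon N$ and $N$ large, uniformly in $C$ and $\epsilon$. Fix $c$ and $\mathrm P$. We analyze Procedure Fix in three steps.

(a) *On every sample, a trial succeeds with probability at least $a/4$.* Given $S$, the input to $L$ is i.i.d. from the empirical distribution of $S$, and is labelled by $c$. By Markov's inequality, $L$ stops within $t$ examples with probability at least $a/(1+a)\ge a/2$. The correctness of $L$ gives

$$\Pr(A\setminus G\mid S)\le\delta.\tag{4}$$

The number of indices not drawn has mean $N(1-1/N)^t=(e^{-(1+a)\lambda}+o(1))N$ as $N\to\infty$. Its variance is at most $N$, because it is a sum of negatively correlated indicators. By Chebyshev's inequality, the second requirement of $A$ fails with probability $o(1)$. Hence $\Pr(A\cap G\mid S)\ge a/2-\delta-o(1)\ge a/4$.

(b) *It suffices to study one trial.* Let $D$ be the event that the trial produces a hypothesis with $d_{\mathrm P}(h,c)>(1+\eta)e^\lambda\epsilon$. Given $S$, the output of Fix is distributed as the output of one trial conditioned on $A\cap G$. By (a), Fix fails with probability at most

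$$\frac4a\Pr(A\cap D\cap G),\tag{5}$$

where the probability is over both $S$ and the trial.

(c) *An inaccurate hypothesis rarely satisfies $G$.* Condition on the drawn indices, the examples at those indices, and the random bits of $L$. These determine $A$, $h$ and $D$. The remaining examples of $S$ are still i.i.d. from $\mathrm P$. On $A\cap D$, the number of mistakes $h$ makes on them is binomial with mean at least

$$e^{-(1+2a)\lambda}N\cdot(1+\eta)e^\lambda\epsilon\ \ge\ (1+a)\epsilon N .$$

By (6), $G$ then has conditional probability at most $\rho=e^{-a^2\epsilon N/4}$. Combining this with (4),

$$\Pr(A\cap D\cap G)\le\rho\Pr(A\cap D)\le\rho\big(\Pr(A\cap D\cap G)+\delta\big).$$

So (5) is at most $\frac{4\rho}{a(1-\rho)}\delta$. This is at most $\delta$ once $\epsilon N$ is large. $\square$

Procedure Fix returns only hypotheses produced by $L$. Theorem 4 therefore also holds when both learners must return members of $C$, as the distribution-free procedures R and S of [SG95] do.

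To compare sample sizes at small error, define the leading coefficients

$$\kappa_{fix}(C,\delta)=\limsup_{\epsilon\to0}\epsilon\,t_{fix}(C,\epsilon,\delta),\qquad\kappa_{seq}(C,\delta)=\limsup_{\epsilon\to0}\epsilon\,t_{seq}(C,\epsilon,\delta).$$

For nontrivial $C$ and $\delta<1/4$, both are finite by (1) and positive by Lemma 10.

**Corollary 5 (The constant is $e$)** *(i) The factor $e$ in the case $\lambda=1$ of Theorem 4 cannot be reduced. For every $0<\epsilon\le1/(2e)$, every $1\le s<e$ and every sufficiently small $\delta$, some nontrivial class has*

$$t_{seq}(C,\epsilon,\delta)<t_{fix}(C,s\epsilon,\delta).$$

*(ii) With the supremum taken over nontrivial classes,*

$$\lim_{\delta\to0}\ \sup_C\ \frac{\kappa_{fix}(C,\delta)}{\kappa_{seq}(C,\delta)}=e .$$

**Proof** For (i), choose $\eta$ so that $s\epsilon\le1/2-\eta$ and $(1+\eta)/e<(1-\eta)/s$. Apply Theorem 2 at $\epsilon$ and at $s\epsilon$, noting that its class does not depend on the accuracy.

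For (ii), fix $\eta$ and let $\delta$ be small. Theorem 4 with $\lambda=1$ bounds the supremum above by $(1+\eta)e$. Theorem 2 bounds it below by $(1-\eta)e/(1+\eta)$. $\square$

**Theorem 6 (Equal accuracy)** *There is an absolute constant $K$ such that, for all $0<\epsilon<1/2$, all $\delta\le1/8$ and all nontrivial $C$,*

$$\frac{t_{fix}(C,\epsilon,\delta)}{t_{seq}(C,\epsilon,\delta)}\le\frac{K}{1-2\epsilon}.$$

*Conversely, for every $0<\epsilon<1/2$,*

$$\liminf_{\delta\to0}\ \sup_C\ \frac{t_{fix}(C,\epsilon,\delta)}{t_{seq}(C,\epsilon,\delta)}\ \ge\ g(\epsilon)\ \ge\ \frac1{2(1-2\epsilon)} .$$

**Proof** For $\delta\le1/8$, Lemma 10 gives $(1+\ln(1/\delta))/\epsilon=O(t_{seq})$ and $(d-1)/\epsilon=O(t_{seq}/(1-2\epsilon))$. Adding these and applying (1) proves the upper bound.

The lower bound $g(\epsilon)$ follows from Theorem 2 by letting $\eta\to0$. Finally, for $0<u\le(1-\epsilon)/\epsilon$,

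$$\frac{\ln u}{u}\le1-\frac1u\le\frac{1-2\epsilon}{1-\epsilon}\le2(1-2\epsilon).\qquad\square$$

We leave open whether $g(\epsilon)$ is the exact limit in Theorem 6.

## A Properties of the classes

A *random codeword* is generated by choosing $y^0$ and all the coefficients in (2) independently and uniformly.

**Lemma 7** *The class $C_{k,B,M}$ is $(k,B)$-rigid and has VC dimension $kB$. If $U\subseteq V$ has at most $k$ indices in each block, then the values $(y_v)_{v\in U}$ of a random codeword are independent and uniform on $Y$.*

**Proof** Given $k+1$ points of $c_y$ in one block, interpolation in (2) recovers the constant term $y^\ell$ for every $\ell$. This determines $y$, so the class is rigid.

If $J$ is a set of at most $k$ nonzero field elements, the matrix $(j^i)_{j\in J,\,1\le i\le k}$ has full row rank. The map $(f_1,\dots,f_k)\mapsto(\sum_ij^if_i)_{j\in J}$ is therefore a linear surjection. Hence, conditionally on layers $0,\dots,\ell$, the values $(y_v^{\ell+1})_{v\in U}$ are independent and uniform. Induction on $\ell$ proves the last claim.

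The same surjectivity shows that every assignment of values in $Y$ to the indices in $U$ extends to a codeword. Thus $\{(v,0):v\in U\}$ is shattered, and we may take $|U|=kB$.

A shattered set cannot contain $x_0$. If it had more than $kB$ points, it would contain $k+1$ points of one block and, since $B\ge2$, at least one other point. Labelling those $k+1$ points positive would fix the label of the other, a contradiction. $\square$

**Lemma 8** *Let $C$ be $(k,B)$-rigid, let $x\ge0$, and suppose the target satisfies $\mathrm P(c)\le\theta+x$. Given $n$ examples, $H$ has error at most $\theta+\Psi(x)+\xi$ with probability at least $1-\beta$.*

**Proof** The error of $H$ never increases when examples are added. A Poisson variable with integer mean $n$ is at most $n$ with probability at least $1/2$. It therefore suffices to prove failure probability at most $\beta/2$ for a sample of $\mathrm{Poisson}(n)$ size. In such a sample, disjoint sets receive independent numbers of draws.

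Within each block, rank the points of $c$ by decreasing mass $p_1\ge p_2\ge\cdots$, padding with zeros. Call the first $k$ of them *heavy*. Let $\tau_b$ be the mass of the other positive points of block $b$, and let $\tau=\sum_b\tau_b$.

*Case $\tau\ge\theta$.* Divide the positive points of block $b$ into $k+1$ groups according to their rank modulo $k+1$. Each group has mass at least

$$\sum_{j\ge1}p_{j(k+1)}\ge\frac{\tau_b}{k+1}.$$

If all the groups of some block are hit, $H$ returns the target. Block $b$ fails to achieve this with probability at most $\phi(n\tau_b/(k+1))$, where $\phi(u)=1-(1-e^{-u})^{k+1}$.

The function $\phi$ is decreasing. It is also log-concave: with $w=1-e^{-u}$, the ratio

$$-\frac{\phi'(u)}{\phi(u)}=\frac{k+1}{1+w^{-1}+\dots+w^{-k}}$$

increases with $u$. By independence and Jensen's inequality, all blocks fail with probability at most

$$\phi\Big(\frac{n\theta}{B(k+1)}\Big)^B\le\frac\beta2 .$$

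*Case $\tau<\theta$.* Let $\pi_1,\dots,\pi_d$ be the masses of the heavy points, and let $W$ be the mass of those not seen. The error of $H$ is at most $\tau+W$.

The function $\Psi(z)$ equals $ze^{-nz/d}$ up to $z=d/n$ and is constant afterwards. It is thus concave, nondecreasing and $1$-Lipschitz. Since $\sum_i\pi_i\le x+\theta-\tau$,

$$\mathrm EW=\sum_i\pi_ie^{-n\pi_i}\le\frac1d\sum_i\Psi(d\pi_i)\le\Psi\Big(\sum_i\pi_i\Big)\le\Psi(x)+\theta-\tau .$$

Also $\operatorname{Var}W\le\sum_i\pi_i^2e^{-n\pi_i}\le d/n^2$. By Chebyshev's inequality, $W>\mathrm EW+\xi$ has probability at most $d/(n\xi)^2\le\beta/2$. $\square$

**Lemma 9** *Let $0<p\le1/2$, $0<a<1$, $\mu>0$ and $0<\epsilon<p(1-k/M)$. Put $q=\Pr\{\mathrm{Poisson}(\mu)\ge k\}$. Suppose that either*

- *$C=C_{k,B,M}$ and $N\le(1-a)\mu B/p$, or*
- *$C=C'_{k,B,M}$ and $N\le(1-a)\mu B/(2p)$.*

*Then for every learner using $N$ examples there are $c\in C$ and $\mathrm P$ for which its error exceeds $\epsilon$ with probability at least*

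$$\frac{p(1-k/M)-\epsilon}{2p}\Big((1-q)^B-e^{-a^2\mu B/2}\Big).$$

**Proof** We choose $c$ and $\mathrm P$ at random and bound the average failure probability.

(a) *The distributions.* In the first case the target is $c_y$, for a random codeword $y$. To draw a point, choose $v\in V$ uniformly and output

- the *genuine* point $(v,y_v)$, with probability $p$;
- a *decoy* $(v,w)$ with $w$ uniform on $Y$, with probability $p$;
- the point $x_0$ otherwise.

Decoys are almost surely negative.

In the second case the target is $c_z$, for a uniform $z$. To draw a point, choose $v$ uniformly. Output the genuine point $x_v(z)$ with probability $2p$, and $x_0$ otherwise.

Let $\omega$ record the types and indices of the $N$ draws, the decoys, and the learner's random bits. It is independent of the target. Let $E$ be the event that every block receives at most $k-1$ genuine draws. This event depends only on $\omega$.

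(b) *The probability of $E$.* Consider instead a Poisson number $N'$ of draws from the same sequence. Give it mean $\mu B/p$ in the first case and $\mu B/(2p)$ in the second. The blocks then receive independent $\mathrm{Poisson}(\mu)$ numbers of genuine draws. If all these numbers are below $k$ and $N'\ge N$, then $E$ holds. Since $\mathrm EN'\ge\mu B$, the bound (6) gives

$$\Pr(E)\ge(1-q)^B-\Pr\{N'<N\}\ge(1-q)^B-e^{-a^2\mu B/2}.$$

(c) *The error on $E$.* Fix $\omega\in E$, and let $U$ be the set of indices of the genuine draws. Then $|U|/|V|\le k/M$. For each $u\notin U$, the set $U\cup\{u\}$ has at most $k$ indices in each block. Let $Z\le2p$ be the mass of the points other than $x_0$ on which the hypothesis $h$ errs.

In the first case,

$$Z=\frac p{|V|}\sum_{u\in V}\Big(1-h(u,y_u)+\int_Yh(u,w)\,dw\Big).$$

Given $\omega$, the hypothesis is almost surely a function of $(y_v)_{v\in U}$. By Lemma 7, for $u\notin U$ the value $y_u$ is uniform and independent of these values. The summand for $u$ therefore has conditional mean exactly $1$.

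In the second case, take $u\notin U$ and flip bit $u$ of $z_{U\cup\{u\}}$. This preserves the distribution of $z$, the labelled sample, and the point $x_u(z)$. It reverses the label of $x_u(z)$. So $h$ errs with conditional probability $1/2$ at this point, which has mass $2p/|V|$.

In both cases $\mathrm E[Z\mid\omega]\ge p(1-k/M)$. Since $Z\le2p$,

$$\Pr\{Z>\epsilon\mid\omega\}\ge\frac{p(1-k/M)-\epsilon}{2p}.$$

Multiplying by the bound in (b) finishes the proof. $\square$

## B Additional lemmas

We use the standard Chernoff bounds. If $Z$ is binomial or Poisson with mean $\mu$, then

$$\Pr\{Z\le u\}\le e^{-(\mu-u)^2/(2\mu)}\quad(0\le u\le\mu),\qquad\Pr\{Z\ge u\}\le e^{-(u-\mu)^2/(2u)}\quad(u\ge\mu).\tag{6}$$

The last lemma adapts the arguments of [EHKV89] and [SG95, Theorem 4]. We include it because we need the dependence on $\delta$ and the full range of $\epsilon$.

**Lemma 10** *Let $C$ be nontrivial with VC dimension $d$. For $0<\epsilon<1/2$ and $0<\delta<1/4$,*

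$$\text{(i)}\ \ t_{seq}\ge\frac{\ln(1/(4\delta))}{4\epsilon},\qquad\qquad\text{(ii)}\ \ t_{seq}\ge\frac{(1-2\delta)(1-2\epsilon)(d-1)}{8\epsilon}.$$

**Proof** Fix a learner that solves $(C,\epsilon,\delta)$ with $\mathrm ET\le s$ for all $c$ and $\mathrm P$.

(i) Among any three distinct concepts, some two agree at a point $x$ and disagree at another point $x'$. When shown only copies of $x$ with their common label, the learner stops within $2s$ examples with probability at least $1/2$. So for one of the two concepts, it stops this early and errs at $x'$ with probability at least $1/4$.

Take that concept as the target. Give $x'$ mass $p\in(\epsilon,1/2]$, and give $x$ the rest. Then $\delta\ge\frac14(1-p)^{2s}\ge\frac14e^{-4ps}$. Letting $p$ decrease to $\epsilon$ proves (i).

(ii) Assume $d\ge2$ and let $p=\min\{1,4\epsilon\}$. Spread mass $p$ uniformly over $d-1$ points of a shattered set of size $d$, and put the rest on the remaining point. Choose the target so that the labels of these points are independent and uniform.

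Let $R$ count the observed draws that fall among the $d-1$ points. If $R<(1-2\epsilon/p)(d-1)$, those not seen have total mass above $2\epsilon$. Their labels are still uniform, so with conditional probability at least $1/2$ the learner errs on at least half of them. Hence $\Pr\{R<(1-2\epsilon/p)(d-1)\}\le2\delta$. By Wald's identity,

$$ps\ge\mathrm ER\ge(1-2\delta)(1-2\epsilon/p)(d-1).$$

This gives (ii) both when $p=4\epsilon$ and when $p=1$. $\square$
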